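# A Short Proof of Butler's Results on Hazardous Inspection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butler determined the form of the inspection policy that maximizes the expected life of a four-state device which inspection may damage. We give a short, self-contained proof of his classification under his assumptions, for finite and infinite horizons. A comparison of two affine functions replaces his simultaneous induction on three inequalities and settles both threshold cases at once.

## 1. Introduction

This paper gives a short derivation of the optimal policies in the hazardous inspection model of Butler [3]. A device passes through a hidden impaired state before it fails. An inspection uncovers the impairment, after which the probability of failure per period drops from $\beta$ to $\gamma$. However, it also raises the probability that a sound device becomes impaired in that period from $\alpha_0$ to $\alpha_1$. The objective is to maximize the expected life. Butler's motivating examples were X-ray screening and the inspection of nuclear reactors.

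The main result of [3], its Theorems 3–5, is the following classification. Here $s$ is the number of periods since the last inspection, which found the device sound, and $n\le\infty$ is the horizon.

| Parameters | Optimal policy |
|---|---|
| $\gamma\le\alpha_1\beta\le\alpha_0$ | always inspect |
| $\alpha_0\le\alpha_1\beta\le\gamma$ | never inspect |
| $\alpha_0>\alpha_1\beta,\ \gamma>\alpha_1\beta$ | inspect if and only if $s\ge s^*(n)$ |
| $\alpha_0<\alpha_1\beta,\ \gamma<\alpha_1\beta$ | inspect if and only if $s\le z^*(n)$ |

The third line is the difficult one. Its proof in [3] is an induction on the horizon, some eight pages long, which carries three inequalities and splits each into cases. The fourth line is proved there by a different argument.

We obtain both lines from one observation. For a device that is certainly impaired, *every* policy that begins with an inspection is optimal. The value of a fixed policy is affine in the probability of impairment. So if such a policy is optimal at one probability, the same policy is optimal at all larger ones. The first two lines also have short proofs, by comparison of failure rates. We use no result of [3], no induction on the horizon and no closed form for the state probabilities. A supplement, which the classification does not need, shows that the advantage of inspecting is monotone in $s$.

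The use of affine dependence on a prior to find the shape of a decision region is classical. It appears in Arrow, Blackwell and Girshick [1], and underlies the convexity results of Ross [8] for inspection and revision regions and of Lovejoy [7] for partially observed systems; see also Krishnamurthy [6, §6.2]. Our Lemma 1 is an elementary instance of that idea, and the contribution here is to show that it removes the difficulty in Butler's model. Avrachenkov, Piunovskiy and Zhang [2] have recently obtained thresholds in elapsed time when an intervention resets the state to a fixed distribution. In the present model, the state after an inspection depends on the state before it.

All comparisons and theorem numbers refer to the report [3]. We have not had access to the full text of its journal version [4] or of the later paper [5].

## 2. The Model

The true state of the device in period $k=0,1,\dots$ is 1 (sound), 2 (impaired, undetected), 3 (impaired, detected) or 4 (failed). In each period one chooses $a=1$ (inspect) or $a=0$ (do not inspect). State 4 is absorbing, and the other transitions are as follows.

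| True state | Next true state |
|---|---|
| 1 | 2 with probability $\alpha_a$; otherwise 1 |
| 2 | 4 with probability $\beta$; otherwise 2 if $a=0$, and 3 if $a=1$ |
| 3 | 4 with probability $\gamma$; otherwise 3 |

As in [3], we assume throughout that $0<\alpha_0<\alpha_1<1$ and $0<\gamma<\beta<1$.

Let $T$ be the first period spent in state 4. The *expected life* over a horizon $n\in\{0,1,\dots,\infty\}$ is

$$E\sum_{0\le k<\min(T,n)}\delta^k=\sum_{0\le k<n}\delta^k\Pr\{T>k\}, \tag{1}$$

where $1-\delta$ is the probability per period of an unrelated failure. We take $0<\delta\le1$, since for $\delta=0$ all policies are equally good. A working device reaches state 4 within two periods with probability at least $\alpha_0\gamma$. Thus $\Pr\{T>k\}$ decays geometrically, uniformly over policies, and (1) is bounded even when $\delta=1$.

We call $\Pr\{T=k+1\mid T>k\}$ the *failure rate* in period $k$. Each $\Pr\{T>k\}$ is a product of complements of failure rates. Hence lowering the failure rates cannot lower any $\Pr\{T>k\}$, or the expected life.

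The observer sees only whether the true state lies in $\{1,2\}$, $\{3\}$ or $\{4\}$. A *policy* is any rule, possibly randomized, for choosing actions from the observations and actions since period 0. Let $J_\pi(p,n)$ be the expected life under policy $\pi$ when the initial true state is 2 with probability $p$ and 1 otherwise. Conditioning on the initial state gives

$$J_\pi(p,n)=(1-p)\,J_\pi(0,n)+p\,J_\pi(1,n). \tag{2}$$

For a given horizon, $\pi$ is *optimal at $p$* if $J_\pi(p,n)\ge J_\sigma(p,n)$ for every policy $\sigma$.

A working device is in *observed state* 0 if its true state is 3. It is in observed state $s\ge1$ if the last inspection took place $s$ periods ago and found it sound. Let $p_s$ be the probability of true state 2 given observed state $s\ge1$, so that $p_1=\alpha_1$. Under either action, the probability $h_s$ of passing from observed state $s$ to failure is

$$h_0=\gamma,\qquad h_s=\beta p_s\quad(s\ge1).$$

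In particular, $h_1=\alpha_1\beta$.

Let $V(s,n)$ be the maximal expected life from observed state $s$. Thus $V(0,n)=\sum_{k<n}\delta^k(1-\gamma)^k$, and $V(s,n)=\sup_\pi J_\pi(p_s,n)$ for $s\ge1$. For $s,n\ge1$, conditioning on the first transition gives the usual optimality equation

$$V(s,n)=1+\delta\max\big\{\,p_s(1-\beta)V(0,n-1)+(1-p_s)V(1,n-1),\ \ (1-\beta p_s)V(s+1,n-1)\,\big\}, \tag{3}$$

where $\infty-1=\infty$. The first entry corresponds to inspecting and the second to not inspecting. A policy that always takes a maximizing action is optimal. This follows by iterating (3); when $n=\infty$, the remainder after $k$ steps is at most a constant times $\Pr\{T>k\}$ and tends to zero.

The first entry in (3) minus the second is

$$D(s,n)=p_s(1-\beta)\big[V(0,n-1)-V(s+1,n-1)\big]+(1-p_s)\big[V(1,n-1)-V(s+1,n-1)\big]. \tag{4}$$

Therefore $D(s,n)\ge0$ if and only if some policy that is optimal at $p_s$ begins with an inspection. In that case we say that *inspection is optimal* in state $s$.

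## 3. Preliminary Analysis

We first find the direction in which $p_s$ moves.

**Proposition 1.** *The sequence $p_1,p_2,\dots$ is non-decreasing if $\alpha_0\ge\alpha_1\beta$, and non-increasing if $\alpha_0\le\alpha_1\beta$.*

**Proof.** One period without inspection leads from observed state $s$ to true state 2 with probability $(1-p_s)\alpha_0+p_s(1-\beta)$, and to true state 1 with probability $(1-p_s)(1-\alpha_0)$. So the odds $r_s=p_s/(1-p_s)$ satisfy

$$r_{s+1}=\frac{\alpha_0+(1-\beta)r_s}{1-\alpha_0}.$$

The right side is strictly increasing in $r_s$. Hence every difference $r_{s+1}-r_s$ has the sign of

$$r_2-r_1=\frac{\alpha_0-\alpha_1\beta}{(1-\alpha_0)(1-\alpha_1)}.\qquad\square$$

Next we consider a device that is certainly impaired. Let $S$ be the time to failure of a device that starts in true state 2 and is inspected at once, and let $B(n)$ be its expected life (1).

**Proposition 2.**

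*i) Starting from true state 2, every policy $\pi$ satisfies $\Pr\{T>k\}\le\Pr\{S>k\}$ for all $k$, and hence $J_\pi(1,n)\le B(n)$. Equality holds if $\pi$ begins with an inspection.*

*ii) If $p_s\ge p_1$, then $V(s,n)\le V(1,n)$.*

**Proof.** (i) The failure rate is $\beta$ in period 0 and at least $\gamma$ afterwards. If the device is inspected in period 0, it is exactly $\gamma$ afterwards.

(ii) Start in observed state 1 and inspect every period. The device must pass through true state 2 before failing, and is inspected in its first period there. Its time to failure is therefore a non-negative delay plus a variable distributed as $S$. Hence $V(1,n)\ge B(n)$.

By (i), each affine function $J_\pi(\cdot,n)$ is then at most $V(1,n)$ at the point 1. By definition, it is at most $V(1,n)$ at $p_1$. So it is at most $V(1,n)$ at $p_s\in[p_1,1]$. $\square$

## 4. Determination of Optimal Inspection Policies

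We start with the cases in which one action is always optimal. These make up Theorem 3 of [3].

**Theorem 1.** *Let $1\le n\le\infty$.*

*i) If $\gamma\le\alpha_1\beta\le\alpha_0$, it is optimal to inspect every period.*

*ii) If $\alpha_0\le\alpha_1\beta\le\gamma$, it is optimal never to inspect.*

**Proof.** (i) By Proposition 1, $h_0\le h_1\le h_2\le\cdots$. Every failure rate is therefore at least $h_0$, which is the constant failure rate of a device in observed state 0. So the first bracket in (4) is non-negative. The second is non-negative by Proposition 2(ii). Hence $D(s,n)\ge0$ for all $s$ and $n$.

(ii) Now $h_0\ge h_1\ge h_2\ge\cdots$. If a device starts in observed state $s\ge1$ and is working in period $k$, its observed state is then at most $s+k$. Its failure rate in period $k$ is therefore at least $h_{s+k}$. Never inspecting attains this bound for every $k$. $\square$

Both threshold cases rest on the next lemma.

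**Lemma 1.** *Let $1\le n\le\infty$. If a policy $\pi$ begins with an inspection and is optimal at $p$, then it is optimal at every $q\in[p,1]$.*

**Proof.** For any policy $\sigma$, the function $J_\pi(\cdot,n)-J_\sigma(\cdot,n)$ is affine by (2). It is non-negative at $p$ by hypothesis, and at 1 by Proposition 2(i). So it is non-negative on $[p,1]$. $\square$

Define

$$s^*(n)=\inf\{s\ge1:D(s,n)\ge0\},\qquad z^*(n)=\sup\{s\ge1:D(s,n)\ge0\},$$

with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. These are Butler's critical numbers. We write a supremum for his maximum because the set may be unbounded.

**Theorem 2.** *Let the device be in observed state $s\ge1$, with horizon $1\le n\le\infty$.*

*i) If $\alpha_0\ge\alpha_1\beta$, inspection is optimal if and only if $s\ge s^*(n)$.*

*ii) If $\alpha_0\le\alpha_1\beta$, inspection is optimal if and only if $s\le z^*(n)$.*

**Proof.** By Lemma 1, if inspection is optimal in state $s$, it is optimal in every state $t$ with $p_t\ge p_s$. By Proposition 1, these states include all $t\ge s$ in case (i), and all $1\le t\le s$ in case (ii). $\square$

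Theorem 2 contains Theorems 4 and 5 of [3], so the classification is now proved in full.

### A supplement on the advantage of inspecting

On the way to his Theorem 4, Butler shows that $D(s,n)$ is itself non-decreasing in $s$ when $\alpha_0>\alpha_1\beta$ and $\gamma>\alpha_1\beta$ [3, Lemma 3(i)]. When both inequalities are reversed, he shows that it crosses zero at most once, from above [3, Lemma 5]. We did not need the monotonicity of $D$. For completeness, we show that it holds for all parameters of the model.

**Lemma 2.** *For $1\le m\le\infty$,*

$$V(1,m)\le\alpha_0B(m)+(1-\alpha_0)\big[1+\delta V(1,m-1)\big].$$

**Proof.** Let $G$ be independent of $S$, with $\Pr\{G=k\}=\alpha_0(1-\alpha_0)^k$ for $k\ge0$. Let $U(m)$ be the expected life (1) when the time to failure is $G+S$. Conditioning on whether $G=0$ gives

$$U(m)=\alpha_0B(m)+(1-\alpha_0)\big[1+\delta U(m-1)\big]. \tag{5}$$

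Start in observed state 1 under any policy $\pi$, and let $\tau$ be the first period spent in true state 2. Since $\alpha_1>\alpha_0$, we have $\Pr_\pi\{\tau>k\}\le(1-\alpha_0)^{k+1}=\Pr\{G>k\}$. Given $\tau$, the remaining time $T-\tau$ is stochastically at most $S$, by Proposition 2(i). Hence $\Pr_\pi\{T>k\}\le\Pr\{G+S>k\}$ for all $k$. It follows that

$$R(m):=U(m)-V(1,m)=\inf_\pi\sum_{k<m}\delta^k\big[\Pr\{G+S>k\}-{\Pr}_\pi\{T>k\}\big]$$

is non-negative and non-decreasing in $m$. In particular, $R(m)\ge(1-\alpha_0)\delta R(m-1)$. Subtracting this inequality from (5) proves the lemma. $\square$

**Theorem 3.** *For $1\le n\le\infty$, $D(s,n)$ is non-decreasing in $s$ if $\alpha_0\ge\alpha_1\beta$, and non-increasing in $s$ if $\alpha_0\le\alpha_1\beta$.*

**Proof.** Since $D(s,1)=0$, assume $n\ge2$. Put

$$I(p)=1+\delta\big[p(1-\beta)V(0,n-1)+(1-p)V(1,n-1)\big],$$

and let $W(p)$ be the supremum of $J_\pi(p,n)$ over policies that do not inspect in period 0. The function $\Delta=I-W$ is concave by (2), and $\Delta(p_s)=\delta D(s,n)$. Also $I(1)=B(n)$, so $\Delta(1)\ge0$ by Proposition 2(i).

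Let $\sigma$ wait in period 0, inspect in period 1, and then continue optimally. For an impaired device that is not inspected in period 0, the failure rates are at least $\beta,\beta,\gamma,\gamma,\dots$, and $\sigma$ attains these. So $J_\sigma(1,n)=W(1)$. For a sound device, Lemma 2 gives

$$J_\sigma(0,n)=1+\delta\Big(\alpha_0B(n-1)+(1-\alpha_0)\big[1+\delta V(1,n-2)\big]\Big)\ge I(0).$$

Thus the affine function $I-J_\sigma(\cdot,n)$ is at most 0 at the point 0 and equals $\Delta(1)$ at the point 1. Therefore

$$\Delta(p)\le I(p)-J_\sigma(p,n)\le p\,\Delta(1)\le\Delta(1),\qquad 0\le p\le1.$$

A concave function on $[0,1]$ that attains its maximum at 1 is non-decreasing. Proposition 1 completes the proof. $\square$

## 5. Conclusions

In terms of the probability of impairment, the optimal policy has a single form: by Lemma 1, one inspects when that probability is large enough. Butler's two kinds of threshold arise because the probability may rise or fall as time passes without a failure, and the sign of $\alpha_0-\alpha_1\beta$ decides which. The comparison of $\gamma$ with $\alpha_1\beta$ is not needed for the existence of a threshold. It enters only in Theorem 1, where it makes the whole sequence $h_0,h_1,h_2,\dots$ monotone, so that one action is optimal throughout.
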